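\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\Rar}{R_{\mathrm{ar}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Optimal Upper Tails for Sorting Random Keys\\ in Three Probe Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bercea and Even showed that Bucket Sort on $n$ independent uniform keys exceeds time $cn$ with probability $e^{-\Theta(n)}$, if $c$ is a large constant and the buckets are sorted by Merge Sort. We ask how small other algorithms can make this probability. We consider algorithms that never err and that learn about the keys through probes with $n^{O(1)}$ possible answers. For three classes of probes, we bound from both sides the best exponent in the probability of exceeding $cn$ probes.

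If the algorithm may ask arbitrary yes/no questions, read digits, and compute bucket indices from bounded-degree rational functions of $O(1)$ keys, the optimal exponent is $\Theta(cn\log n)$. A known radix sort attains it in actual running time. If the algorithm may compare keys and apply arbitrary functions to single keys, the optimal exponent is $\Theta(2^c n\log n)$. If it may apply arbitrary functions to pairs of keys, the optimal exponent lies between $n^{\Omega(2^c)}$ and $n^{O(c2^c)}$. It is thus polynomial for every constant $c$, whereas a direct application of Ramsey's theorem gives only an exponential bound. The last two results count probes only. All three hold for $c$ between a large constant and a small constant times $\log n$.
\end{abstract}

\section{Introduction}
Bucket Sort learns about $n$ keys in $[0,1)$ in two ways: (i)~it computes the bucket index $\lfloor nx\rfloor$ of every key $x$, and (ii)~it compares keys that have the same index. On independent uniform keys, it takes linear time in expectation.

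Bercea and Even~\cite{BE} determined how reliable this guarantee is. For a large constant $c$, the running time exceeds $cn$ with probability $e^{-\Theta(\sqrt n\log n)}$ if a bucket of $b$ keys is sorted in time $\Theta(b^2)$. The probability is $e^{-\Theta(n)}$ if it is sorted in time $\Theta(b\log b)$. Thus a change that leaves the order of the expectation alone can improve the tail a great deal. One could try many further changes, such as recursing on buckets, interpolating between keys, adapting the bucket boundaries to the data, or hashing. This paper determines how much such changes can achieve.

\head{Optimal rate of the upper tail.}
A \emph{probe} is a question about the input with at most $K=n^{O(1)}$ possible answers. Bucket indices and comparisons are probes. An algorithm chooses its probes adaptively from a given class, may use randomness, and must never output a wrong order. We adapt the notion of rate from~\cite{BE}.\footnote{In~\cite{BE} the threshold is measured from the expectation. We measure it from zero because we compare different algorithms. When the expectation is $O(n)$, this only shifts $c$ by a constant. We write $\log$ for the base-$2$ logarithm.}

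\begin{definition}
The \emph{rate} of a random variable $T$ at $t$ is $-\ln\Pr[T>t]$. The \emph{optimal rate} of a class of probes at $t$ is the supremum, over all sorting algorithms that use this class, of the rate at $t$ of the number of probes made on $n$ independent uniform keys.
\end{definition}

An upper bound on the optimal rate is an impossibility result, since it bounds the tail probability of every algorithm from below. It applies to running time as well, because each probe takes at least one step. We study three classes, defined formally in Section~\ref{sec:prelim}.
\begin{itemize}
\item \emph{Arithmetic probes}, with optimal rate $\Rar$: yes/no questions about the whole input, digits of a key, and bucket indices computed by bounded-degree rational functions of $O(1)$ keys.
\item \emph{One-key probes and comparisons}, with optimal rate $R_1$: arbitrary functions of a single key, and comparisons of two keys.
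\item \emph{Two-key probes}, with optimal rate $R_2$: arbitrary functions of at most two keys.
\end{itemize}
Both variants of Bucket Sort can be run in each of the three classes.

\subsection{Our Contributions}
Our first result is that the rate $\Theta(n)$ of~\cite{BE} can be improved by a factor of order $\log n$, and that arithmetic probes allow no more.

\begin{theorem}\label{thm:ar}
There are constants $C,\varepsilon>0$ such that, for $C\le c\le\varepsilon\log n$,
\[ \Rar(cn)=\Theta(cn\log n). \]
The running time of Forward Radix Sort with radix $\Theta(\sqrt n)$ attains this rate for all such $c$.
\end{theorem}

The upper bound covers recursive bucket sorts, radix sorts, and interpolation methods such as distributive partitioning~\cite{Dob}. Since every yes/no question is allowed, the algorithm may branch on the result of any real computation. Only multiway branching is restricted. The proof uses keys from a Cantor-like set, on which a bucket index reveals only $O(1)$ bits in an amortized sense.

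Next we allow any map from a key to a bucket, including every hash function.

\begin{theorem}\label{thm:one}
There is a constant $C$ such that, for $C\le c\le\log n-2$,
\[ R_1(cn)=\Theta(2^c\, n\log n). \]
\end{theorem}

For constant $c$ the optimal rate is therefore still $\Theta(n\log n)$. Up to a constant factor overall, each additional probe per key doubles it. The range of $c$ is nearly complete, because Merge Sort makes the rate infinite for $c\ge\log n$.

Our last result allows every instruction that reads two keys and returns $O(\log n)$ bits. With such instructions the rate can exceed $n\log n$, but for constant $c$ it remains polynomial.

\begin{theorem}\label{thm:two}
There is a constant $C$ such that, for $C\le c\le\log n-2$,
\[ n^{\Omega(2^c)}\le R_2(cn)\le n^{O(c\,2^c)}. \]
In particular, $\log\log_n R_2(cn)=c\pm O(\log c)$.
\end{theorem}

The upper bound in Theorem~\ref{thm:two} is our main technical contribution. Applying Ramsey's theorem to all $cn$ answers at once uses $K^{cn}$ colors and gives an exponential bound on the rate. We instead apply it separately to small groups of keys. The obstacle is that probes between groups make the groups depend on each other. Our adversary answers these probes using one hidden random point per group. It can later replace that point by distinct values for all the keys of the group, at a cost that does not spread to distant groups.

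The algorithms behind Theorems~\ref{thm:one} and~\ref{thm:two} are deterministic and depend on $c$. For them we bound only the number of probes.

\subsection{Related Work}
The closest work is~\cite{BE}, from which we take the question and the use of the external path length of a trie to bound tails. Devroye~\cite{Dev} analyzes many bucket algorithms on random inputs. Large deviations of Quick Sort are studied in~\cite{MH,FH}. These works analyze particular algorithms. We know of no earlier determination of the best upper tail over a class of bucket-based sorting algorithms.

Moran, Snir and Manber~\cite{MSM} used Ramsey's theorem to show that arbitrary queries on $O(1)$ keys are no stronger than comparisons when the universe is large enough. Related arguments transfer comparison lower bounds to parallel machines~\cite{BCDM}. For tail bounds, the size of the universe is the quantity that matters, and Section~\ref{sec:two} can be read as a nearly sharp quantitative version of~\cite{MSM} for sorting with two-key queries. The adversary of Section~\ref{sec:ar} fixes the digits of keys gradually, as in~\cite{AK}, and uses a density potential of the kind used by Raz and McKenzie~\cite{RM}.

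Our algorithms are built from known parts. Forward Radix Sort is due to Andersson and Nilsson~\cite{AN}, following Paige and Tarjan~\cite{PT}. The tradeoff achieved by our one-key algorithm has the form of the range reduction bounds of~\cite{KR,AN}. Those algorithms use hashing or very large address spaces, whereas we need deterministic probes with $n^{O(1)}$ answers and the exact leading constant. We split overfull buckets at their medians, a standard device (see, e.g.,~\cite{HT}). The two-key algorithm also uses blind search in a compacted trie~\cite{AFK,FG}.

\subsection{Paper Organization}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:red} reduces bounds on rates to deterministic statements. Sections~\ref{sec:ar}--\ref{sec:two} prove the three upper bounds, and Appendix~\ref{app:alg} gives the algorithms. Section~\ref{sec:final} combines them. Section~\ref{sec:disc} discusses worst-case sorting and the remaining questions.

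\section{Preliminaries and Definitions}\label{sec:prelim}
\textbf{Keys and tries.}
An input is a tuple $X=(x_1,\dots,x_n)$ of distinct keys in $[0,1)$, and $n$ is sufficiently large. We identify a key with its binary expansion that does not end in all ones. Let $\lcp(x,y)$ be the length of the longest common prefix of $x$ and $y$. The nonvoid external path length of the binary trie on $X$ is
\[ p(X)\triangleq\sum_{i=1}^n\Bigl(1+\max_{j\ne i}\lcp(x_i,x_j)\Bigr). \]

\head{Probes.}
Fix integers $\kappa\ge1$, $r\ge2$ and $d\ge1$, and let $K\triangleq n^\kappa$. Constants may depend on $\kappa,r,d$, but not on $c$ or $n$. A probe is a Borel function of the input with at most $K$ values. A one-key probe depends on one key, and a two-key probe depends on at most two. An arithmetic probe is one of the following:
\begin{enumerate}
\item A \emph{test}: any probe with at most two values.
\item A \emph{digit probe}: at most $\log K$ consecutive bits of one key, starting at any position.
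\item A \emph{bucket probe}: the integer in $\{0,\dots,K-1\}$ nearest to $\lfloor P_1/P_2\rfloor$. Here $P_1,P_2$ are real polynomials of degree at most $d$ that together involve at most $r$ keys. The value is $0$ where $P_2=0$.
\end{enumerate}

\head{Algorithms.}
A deterministic algorithm is a decision tree whose internal nodes are probes. The choice of a probe, including its coefficients, may depend arbitrarily on earlier answers. All inputs that reach the same leaf must have the same sorted order. Let $T(X)$ be the number of probes made on $X$. A randomized algorithm is a distribution over such trees, so it suffices to prove upper bounds on rates for deterministic algorithms. Running times refer to the machine on which Bucket Sort runs: a real RAM that can round a number in $[0,n)$ down in one step.

\head{Groups.}
For $1\le c\le\log n-2$, let $g\triangleq\lceil2^{c+2}\rceil\le n$. Fix a partition of the key indices into \emph{initial groups} $G$ with $g\le|G|<2g$. Since $k!\ge(k/e)^k$,
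\begin{equation}\label{eq:groups}
\sum_G\log(|G|!)\ \ge\ n\log(g/e)\ >\ cn .
\end{equation}

\head{Standard tools.}
A nonzero polynomial of degree at most $d$ vanishes on at most a $d/|\Sigma|$ fraction of a finite grid $\Sigma^k$ (the Schwartz--Zippel lemma~\cite{Sch}). For $Q\ge2$, every $Q$-coloring of the edges of a complete graph on $Q^{Qm}$ vertices has a monochromatic $m$-clique (Ramsey's theorem~\cite{GRS}). The median of $k$ keys can be found with $O(k)$ comparisons~\cite{BFPRT}, and Merge Sort makes at most $k\log k$ comparisons.

\section{Reductions}\label{sec:red}
\subsection{Upper Bounding the Rate Using Finite Sets of Inputs}
\begin{lemma}\label{lem:finite}
Fix a deterministic algorithm, a threshold $t$, and a positive integer $M$. Each of the following conditions implies $\Pr[T>t]\ge M^{-n}$.
\begin{enumerate}
\item[(a)] For all distinct $\xi_1,\dots,\xi_n\in[0,1/M)$, some input of the form $x_i=a_i/M+\xi_i$, with $a_i\in\{0,\dots,M-1\}$, has $T>t$.
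\item[(b)] For every set $U\subset[0,1)$ of $M$ points, some input with keys in $U$ has $T>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), condition on the residues $\xi_i=x_i\bmod(1/M)$, which are almost surely distinct. The vector $(a_i)$ is then uniform over $M^n$ values. For (b), draw $M$ independent uniform points. Almost surely, some $n$-tuple of distinct points among them has $T>t$. The expected number of such tuples is at most $M^n\Pr[T>t]$.
\end{proof}

\subsection{Lower Bounding the Rate Using the External Path Length}
We need only a crude version of the trie bound of~\cite{BE}, which has a short direct proof.

\begin{lemma}\label{lem:path}
If $w\ge16n\log n$, then $\Pr[p(X)>w]\le2^{-w/8}$.
\end{lemma}
\begin{proof}
Let $\lambda_1=0$ and $\lambda_i=\max_{j<i}\lcp(x_i,x_j)$. A nonempty string that is a prefix of exactly $k\ge2$ keys contributes $k$ to $p(X)-n$ and $k-1$ to $\sum_i\lambda_i$. Hence $p(X)\le n+2\sum_i\lambda_i$.

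Given $x_1,\dots,x_{i-1}$, the probability that $\lambda_i\ge s$ is at most $n2^{-s}$. The conditional expectation of $2^{\lambda_i/2}$ is therefore at most $n\sum_{s\ge0}2^{-s/2}\le4n$. Thus $\mathbb E[2^{p(X)/4}]\le2^{n/4}(4n)^n\le n^{2n}\le2^{w/8}$, and Markov's inequality completes the proof.
\end{proof}

\section{Upper Bound for Arithmetic Probes}\label{sec:ar}
\begin{lemma}\label{lem:ar}
There is a constant $\varepsilon>0$ such that $\Rar(cn)=O(cn\log n)$ for $1\le c\le\varepsilon\log n$.
\end{lemma}

Let $D$ be the least power of two with $D\ge8d$, and let $\Sigma\triangleq\{0,1/D,\dots,(D-1)/D\}$. We first show that, near most points of this grid, a bucket probe is merely a test.

\begin{claim}\label{cl:stable}
There is a power of two $B$ with $\max\{D,K\}\le B=O(K)$ such that the following holds for every bucket probe in $k$ variables, $1\le k\le r$. For at least $3/4$ of the points $u\in\Sigma^k$, the probe takes at most two values on $u+[0,1/B)^k$.
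\end{claim}
\begin{proof}
Consider the polynomials $P$ of degree at most $d$ in $k$ variables whose largest coefficient in absolute value has absolute value $1$. They form a compact set and have a common Lipschitz constant on $[0,2]^k$. By the Schwartz--Zippel lemma, the $(D^k/8+1)$-st smallest value of $|P|$ on $\Sigma^k$ is positive. This value is continuous in $P$, so it is bounded below by a positive constant. Hence there is a constant $\Gamma\ge1$ such that all but a $1/8$ fraction of the points $u\in\Sigma^k$ satisfy
\begin{equation}\label{eq:stable}
|P(u+y)-P(u)|\le\Gamma\,\|y\|_\infty\,|P(u)|\qquad\text{for all }y\in[0,1]^k .
\end{equation}
By scaling, this holds for every polynomial of degree at most $d$, including the zero polynomial.

Let $B$ be the least power of two that is at least $\max\{D,20\Gamma K\}$. At least $3/4$ of the points $u$ satisfy Eq.~\eqref{eq:stable} for both $P_1$ and $P_2$. Consider the cell $u+[0,1/B)^k$ of such a point. If one of the polynomials vanishes at $u$, then it vanishes on the cell, and the probe is $0$ there.

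Otherwise, let $v=P_1(u)/P_2(u)$ and $\eta=1/(20K)$. On the cell, $P_1/P_2$ equals $v$ times a factor in $[1-3\eta,1+3\eta]$. If $v<0$ or $v>2K$, the probe is constant. In the remaining case, $P_1/P_2$ stays in an interval of length at most $12K\eta<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ar}]
Let $t=cn$ and $h=\lceil(3r+1)c\rceil+1$. Choose $\varepsilon$ so that $D^h\le n$. Fix distinct $\xi_1,\dots,\xi_n\in[0,B^{-h})$ and consider the inputs
\[ x_i=\sum_{j=1}^h u_{ij}B^{1-j}+\xi_i,\qquad (u_{ij})\in\Sigma^{n\times h}. \]
For $j\le h$, the $j$th base-$B$ digit of $x_i$ is the integer $Bu_{ij}$. We show that one of these inputs has $T>t$. Lemma~\ref{lem:finite}(a) then bounds the rate by $hn\ln B=O(cn\log n)$.

The adversary maintains a subcube $\mathcal C\subseteq\Sigma^{n\times h}$, obtained by fixing some entries. It also maintains a set $E\subseteq\mathcal C$ of inputs that agree with its answers. Let $\delta=|E|/|\mathcal C|$. Initially no entry is fixed and $\delta=1$.

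A test is answered by the majority value on $E$, which at worst halves $\delta$. A digit probe meets at most two base-$B$ digits. The adversary fixes the free entries among them to values that do not decrease $\delta$, and this determines the answer.

Now consider a bucket probe. If none of its keys has a free entry, the answer is determined. Otherwise, for each of the $k\le r$ keys that has one, let $u_{ij_i}$ be its first free entry. On $\mathcal C$ we have
\[ x_i=\alpha_i+B^{1-j_i}(u_{ij_i}+y_i),\qquad 0\le y_i<1/B, \]
where $\alpha_i$ is constant. The other keys of the probe are constant. The probe is thus a bucket probe in the $k$ variables $u_{ij_i}+y_i$. Call a value of $(u_{ij_i})_i\in\Sigma^k$ \emph{good} if it satisfies the conclusion of Claim~\ref{cl:stable}. There are two cases.
\begin{itemize}
\item At least half of $E$ has a good value. The adversary fixes the $k$ entries to a good value that leaves density at least $\delta/2$. It then answers the probe as a test.
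\item More than half of $E$ lies on the other values, which form at most a quarter of $\Sigma^k$. The adversary fixes the entries to a value that leaves density at least $2\delta$. It then treats the same probe again.
\end{itemize}

Suppose that a leaf is reached within $t$ probes. Apart from the doublings, each probe divides $\delta$ by at most $4$. Since $\delta\le1$, there are at most $2t$ doublings, so at most $3rt$ entries are fixed. Therefore
\[ |E|\ge4^{-t}D^{hn-3rt}\ge D^{hn-(3r+1)t}\ge D^n\ge8^n . \]
On the other hand, all inputs in $E$ have the same sorted order. In that order, the rows of $(u_{ij})$ form a lexicographically nondecreasing sequence over $D^h$ values. There are at most $2^{n+D^h}\le4^n$ such sequences, a contradiction.
\end{proof}

\section{Upper Bound for One-Key Probes}\label{sec:one}
An arbitrary one-key probe can read many digits of a fixed Cantor set at once. The next adversary therefore builds the hard set in response to the probes.

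\begin{lemma}\label{lem:one}
For $1\le c\le\log n-2$, we have $R_1(cn)=O(2^cn\log n)$.
\end{lemma}
\begin{proof}
The adversary maintains an ordered partition of the keys into groups. Each group $G$ has a Borel set $S_G$ of positive measure, and the sets of earlier groups lie entirely to the left of the sets of later groups. It also maintains a set $\Pi$ of orderings of all the keys, each of which respects the order of the groups. The invariant is that an input agrees with all answers so far whenever each key lies in the set of its group and the sorted order belongs to $\Pi$.

Start with the initial groups, consecutive intervals $S_G$ of length $|G|/n$, and all orderings that respect the groups. By Eq.~\eqref{eq:groups}, $|\Pi|>2^{cn}$. The following rules preserve the invariant.
\begin{enumerate}
\item Answer a comparison according to the majority in $\Pi$, and discard the other orderings.
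\item Answer a one-key probe $f$ on a key of $G$ by the value $a$ that maximizes the measure of $S_G\cap f^{-1}(a)$. Replace $S_G$ by this set.
\item Split a group $G$ with $|G|\ge2$ once it has received $|G|$ one-key probes since its creation. Let $G'$ be the set that occurs most often in $\Pi$ as the $\lfloor|G|/2\rfloor$ smallest keys of $G$, and discard the other orderings. Cut $S_G$ into a left and a right part of equal measure, and give them to the new groups $G'$ and $G\setminus G'$.
\end{enumerate}
A comparison divides $|\Pi|$ by at most $2$. A split divides it by at most $2^{|G|}$, which we charge to the $|G|$ probes that caused the split. So $|\Pi|>1$ as long as at most $cn$ probes have been made. Every ordering in $\Pi$ is realized by an input as in the invariant. Hence no leaf is reached, and after $\lfloor cn\rfloor$ probes all these inputs have $T>cn$.

It remains to bound their probability. The sizes of the successive groups that contain key $i$ decrease by a factor of at least $3/2$, so they sum to at most $6g$. Before the key is alone in its group, its set is thus shrunk at most $6g$ times by Rule~2, each time by a factor of at most $K$. It is halved at most $6g$ times by Rule~3. After that, the set shrinks only when key $i$ itself is probed.

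Given that all keys lie in their sets, each ordering in $\Pi$ has probability at least $1/n!$. It follows that
\[ \Pr[T>cn]\ \ge\ \frac1{n!}\cdot n^{-n}\cdot(2K)^{-6gn}\cdot K^{-cn}\ =\ \exp\bigl(-O(2^cn\log n)\bigr).\qedhere \]
\end{proof}

\section{Upper Bound for Two-Key Probes}\label{sec:two}
Let $1\le c\le\log n-2$. In this section the groups are the initial groups and are never split. Define
\[ \tau\triangleq\lceil2\log((2g)!)\rceil=O(c2^c),\qquad Q\triangleq K^\tau,\qquad M\triangleq n\cdot2^{2Q^5}. \]
Note that $Q\ge n^3$. We prove the following worst-case bound.

\begin{lemma}\label{lem:two}
Let $U\subset[0,1)$ contain at least $M$ points. Every deterministic algorithm with two-key probes that sorts all inputs from $U$ makes more than $cn$ probes on one of them.
\end{lemma}

\subsection{Preliminaries}
For each group, the adversary keeps a set $S$ of candidate values and a graph $A$ of allowed pairs of values. It needs large cliques of $A$ to survive both the coloring of edges and the removal of vertices. Let
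\[ m\triangleq Q^2,\qquad \beta\triangleq2^{-Q^3/4},\qquad \Lambda_j\triangleq(2K)^jQ^3\quad(0\le j\le\tau). \]

\begin{definition}
Let $S$ be a nonempty finite set of vertices of a graph $A$. The pair $(S,A)$ is \emph{$j$-rich} if, for every $W\subseteq S$ with $|W|\ge2^{-\Lambda_j}|S|$, every coloring of the edges of $A[W]$ with $K^j$ colors has a monochromatic $m$-clique.
\end{definition}

We have $\Lambda_\tau\le Q^5$ and $Q^{Qm}\le2^{Q^5}$. By Ramsey's theorem, a set of $2^{2Q^5}$ points with the complete graph is $\tau$-rich.

\begin{claim}\label{cl:pieces}
Let $(S,A)$ be $j$-rich. In each of the following cases, $S$ can be partitioned into \emph{pieces} with the stated property and a \emph{remainder} of at most $\beta|S|$ points.
\begin{enumerate}
\item[(a)] Suppose $j\ge1$ and the edges of $A$ are partitioned into graphs $A_1,\dots,A_K$. Each piece $V$ has a color $a$ such that $(V,A_a)$ is $(j-1)$-rich.
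\item[(b)] Suppose $j\ge1$ and $\phi$ is a function on $S$ with at most $2^m$ values. On each piece $V$, the function $\phi$ is constant and $(V,A)$ is $(j-1)$-rich.
\item[(c)] For any $j\ge0$, each piece is an $m$-clique of $A$.
\end{enumerate}
\end{claim}
\begin{proof}
For (a), it suffices to find a piece in every $W_0\subseteq S$ with $|W_0|\ge2^{-\Lambda_j/2}|S|$. We can then remove pieces greedily, since $2^{-\Lambda_j/2}\le\beta$. Suppose that $W_0$ contains no piece. For $a=1,\dots,K$ in turn, the pair $(W_{a-1},A_a)$ is not $(j-1)$-rich. So there is a set $W_a\subseteq W_{a-1}$ with $|W_a|\ge2^{-\Lambda_{j-1}}|W_{a-1}|$, together with a $K^{j-1}$-coloring of $A_a[W_a]$ that has no monochromatic $m$-clique. Combine these colorings using disjoint palettes. The result is a $K^j$-coloring of $A[W_K]$ with no monochromatic $m$-clique. This contradicts richness, because
\[ |W_K|\ge2^{-\Lambda_j/2-K\Lambda_{j-1}}|S|=2^{-\Lambda_j}|S| . \]

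For (b), take as pieces the level sets of $\phi$ with at least $2^{-\Lambda_j/2}|S|$ points. They are $(j-1)$-rich since $\Lambda_{j-1}\le\Lambda_j/2$. The other level sets contain at most $2^{m-\Lambda_j/2}|S|\le\beta|S|$ points in total.

For (c), every subset with at least $2^{-\Lambda_j}|S|$ points contains an $m$-clique. Remove such cliques greedily.
\end{proof}

\subsection{An Adversary with Hidden Points}
Choose disjoint sets $U_G\subseteq U$ of size $2^{2Q^5}$, one for each group. Draw \emph{hidden points} $z_G\in U_G$ independently and uniformly.

A group is either \emph{open} or \emph{closed}. The keys of a closed group have been assigned values. An open group has a set $S_G\ni z_G$, a graph $A_G$, and a nonempty set $\Pi_G$ of orderings of its keys. Initially every group is open, $S_G=U_G$, the graph $A_G$ is complete, and $\Pi_G$ contains all $|G|!$ orderings.

To \emph{narrow} $G$, the adversary applies one part of Claim~\ref{cl:pieces} to $(S_G,A_G)$ and replaces $S_G$ by the piece that contains $z_G$. Here $j$ is $\tau$ minus the number of earlier narrowings of $G$. If $z_G$ lies in the remainder, then $G$ \emph{fails} and the process stops. All arbitrary choices, including the partitions, are made by fixed rules that do not inspect the hidden points.

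\head{Answering a probe $f$.}
There are four cases.
\begin{enumerate}
\item All keys of $f$ have values. The adversary evaluates $f$.
\item Exactly one key of $f$ has no value, and it belongs to $G$. View $f$ as a function $\phi$ of this key. The adversary narrows $G$ by part~(b) and answers with the constant value of $\phi$ on the new $S_G$.
\item The probe involves two keys of the same open group $G$. The adversary chooses their more common relative order in $\Pi_G$ and discards the other orderings. It colors each edge $\{u,v\}$ of $A_G$ by the value of $f$ when $u$ and $v$ are assigned to the two keys in the chosen order. It narrows $G$ by part~(a), answers with the color of the piece, and keeps only the edges of that color in $A_G$.
\item The probe involves keys of two different open groups $G$ and $H$. The adversary answers $f(z_G,z_H)$. We call such a probe \emph{crossing}.
\end{enumerate}

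For $u\in U_G$ and $v\in U_H$, write $u\sim v$ if every crossing probe so far between $G$ and $H$ gives its recorded answer when its key in $G$ is set to $u$ and its key in $H$ is set to $v$. By construction, $z_G\sim z_H$.

\head{Closing a group $G$.}
This takes three steps.
\begin{enumerate}
\item[(i)] Narrow $G$ by part~(c), so that $S_G$ becomes an $m$-clique of $A_G$.
\item[(ii)] For each other open group $H$ that shares a crossing probe with $G$, narrow $H$ by part~(b) with $\phi(v)=\{u\in S_G: u\sim v\}$. This function has at most $2^m$ values. Let $N_H\subseteq S_G$ be its value on the new $S_H$.
\item[(iii)] Let $F=S_G\cap\bigcap_H N_H$, and note that $z_G\in F$. If $|F|<|G|$, then $G$ fails and the process stops. Otherwise, assign $|G|$ distinct points of $F$ to the keys of $G$, according to some ordering in $\Pi_G$.
\end{enumerate}

A group is closed as soon as $\tau$ answered probes have involved its keys. If two groups reach this count together, they are closed one after the other. The \emph{main phase} ends when the algorithm reaches a leaf or has made $\lfloor cn\rfloor$ probes. The remaining open groups are then closed one by one.

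Each narrowing of $G$ by part~(a) or~(b) can be charged to a different probe that involved $G$ while it was open. For step~(ii), we charge a crossing probe shared with the group being closed. There are thus at most $\tau$ such narrowings, and Claim~\ref{cl:pieces} always applies.

\begin{claim}\label{cl:consistent}
If no group fails, the assigned values form an input that agrees with all the answers.
\end{claim}
\begin{proof}
The values are distinct, and $S_G$, $A_G$ and $\Pi_G$ only shrink. This settles Cases~1 and~2. In Case~3, the two values have the chosen order and form an edge of the chosen color. For a crossing probe between $G$ and $H$, suppose that $G$ is closed first. The values of $G$ lie in $N_H$, and the values of $H$ lie in the set $S_H$ produced in step~(ii). So $u\sim v$ for every value $u$ of $G$ and every value $v$ of $H$.
\end{proof}

Crossing probes make the hidden points dependent, so $z_G$ need not be uniform in $S_G$ given the history. The next claim shows that this costs only a factor $Q$, however the crossing probes are arranged.

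\begin{claim}\label{cl:fail}
With positive probability, no group fails.
\end{claim}
\begin{proof}
Fix a group $G$ and the hidden points of all other groups. The whole process is then a finite decision tree with input $z_G$. It inspects $z_G$ at two kinds of nodes. A \emph{narrowing node} selects one of several disjoint subsets of $S_G$. A \emph{crossing node} answers a crossing probe that involves $G$. It has at most $K$ children and leaves $S_G$ unchanged. Each path contains at most $\tau$ crossing nodes and at most $\tau+1$ narrowing nodes.

Let $S(\nu)$ be the set $S_G$ at node $\nu$. For each $u\in U_G$, the nodes with $u\in S(\nu)$ form a rooted subtree that branches only at crossing nodes. (At a leaf where $z_G$ has fallen into a remainder, take $S(\nu)$ to be that remainder.) This subtree has at most $K^\tau=Q$ leaves. Hence every set $\mathcal N$ of nodes, none of which is an ancestor of another, satisfies
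\begin{equation}\label{eq:overlap}
\sum_{\nu\in\mathcal N}|S(\nu)|\le Q\,|U_G| .
\end{equation}

Apply Eq.~\eqref{eq:overlap} to the nodes that perform the $k$th narrowing of $G$. Their remainders contain at most $\beta Q|U_G|$ points in total. So $G$ fails in a narrowing with probability at most $(\tau+1)\beta Q$.

Next apply Eq.~\eqref{eq:overlap} to the leaves at which $G$ fails in step~(iii). Such a leaf $\nu$ determines $F$ and has $|S(\nu)|=m$. Every $z_G$ that reaches it lies in $F$, and $|F|<n=(n/m)|S(\nu)|$. So $G$ fails in this way with probability at most $nQ/m=n/Q$.

Average over the other hidden points and take a union bound over the groups. The probability of a failure is at most
\[ n\bigl((\tau+1)\beta Q+n/Q\bigr)\le Q^3\,2^{-Q^3/4}+1/n<1 .\qedhere \]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
By Claim~\ref{cl:fail}, we can fix hidden points for which no group fails. Give each probe of the main phase weight $1$, divided equally among its one or two keys. The total weight is at most $cn$. By Eq.~\eqref{eq:groups}, the keys of some group $G$ receive total weight less than $\log(|G|!)$.

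Fewer than $2\log(|G|!)\le\tau$ probes involve $G$, so it is open when the main phase ends. Fewer than $\log(|G|!)$ probes involve two keys of $G$. Each of them at worst halves $\Pi_G$, so $|\Pi_G|\ge2$.

The ordering chosen when $G$ is closed affects no later step. By Claim~\ref{cl:consistent}, two different choices give two inputs from $U$ that agree with all the answers and have different sorted orders. The main phase therefore did not end at a leaf, and both inputs require more than $cn$ probes.\qed

\section{Proof of Theorems~\ref{thm:ar},~\ref{thm:one} and~\ref{thm:two}}\label{sec:final}
The upper bounds in Theorems~\ref{thm:ar} and~\ref{thm:one} are Lemmas~\ref{lem:ar} and~\ref{lem:one}. Lemmas~\ref{lem:two} and~\ref{lem:finite}(b) give
\[ R_2(cn)\le n\ln M\le Q^6=n^{6\kappa\tau}=n^{O(c2^c)} . \]

For the lower bounds, use the three algorithms of Lemma~\ref{lem:alg}. Let $C_0$ be the constant in that lemma, and let $c\ge C\triangleq32C_0$.

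If Forward Radix Sort takes time more than $cn$, then $p(X)>cn\log n/(2C_0)$. By Lemma~\ref{lem:path}, its rate is $\Omega(cn\log n)$.

For the other two algorithms, take $h=\lfloor2^{c-17C_0}\rfloor=\Theta(2^c)$. The one-key algorithm exceeds $cn$ probes only if $p(X)>16hn\log n$. By Lemma~\ref{lem:path}, its rate is $\Omega(2^cn\log n)$. The two-key algorithm exceeds $cn$ probes only if two keys share their first $n^h$ bits. This has probability at most $n^22^{-n^h}$, so its rate is at least $n^h/2=n^{\Omega(2^c)}$.\qed

\section{Discussion: Comparison to Worst-Case Sorting}\label{sec:disc}
The upper bounds on the rate come from worst-case inputs of limited precision. With a budget of $c$ probes per key, the hard inputs constrain about $c\log n$ bits per key for arithmetic probes, and about $2^c\log n$ bits per key for one-key probes. Bucket Sort with Merge Sort is slowed down by a much smaller coincidence. It suffices that $\Theta(n/\log n)$ keys share a bucket, which constrains only $O(n)$ bits in total.

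The two-key result also nearly determines a worst-case complexity. Consider deterministic sorting of $n$ distinct integers of $n^h$ bits with two-key probes, where $h$ is an integer between a large constant and $n$. By Lemma~\ref{lem:alg}, $n\log h+O(n)$ probes suffice. Since $\log M\le n^{O(c2^c)}$, Lemma~\ref{lem:two} shows that $n\log h-n\log\log h-O(n)$ probes are necessary.

Three questions remain open. The first is whether the factor $c$ in the exponent of Theorem~\ref{thm:two} can be removed. The second is whether the rate stays polynomial for arbitrary probes on three keys. The third is the optimal rate on a real RAM that may round expressions in unboundedly many keys, which Theorem~\ref{thm:ar} does not cover.

\appendix
\section{Algorithms for the Lower Bounds}\label{app:alg}
\begin{lemma}\label{lem:alg}
There is a constant $C_0\ge1$ such that the following hold for every integer $1\le h\le n$. All three algorithms are deterministic and correct on every input.
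\begin{enumerate}
\item Forward Radix Sort with radix $\Theta(\sqrt n)$ uses only digit probes and comparisons, and runs in time at most $C_0(n+p(X)/\log n)$.
\item Some algorithm with one-key probes and comparisons makes at most $n\log h+C_0\bigl(n+p(X)/(h\log n)\bigr)$ probes.
\item Some algorithm with two-key probes makes at most $n\log h+C_0n$ probes whenever no two keys share their first $n^h$ bits.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Statement 1} (see~\cite{AN}). Let $b$ be the least power of two with $b\ge\sqrt n$. The keys are stored in an array that is divided into segments, initially one. A key is \emph{active} if its segment contains another key.

In each round, compute the next base-$b$ digit of every active key, by multiplying its remaining fractional part by $b$ and rounding down. Distribute all active keys by this digit into one common table of $b$ buckets. Scan the table in order and write each key back to the next free place in its own segment. Then cut the segments wherever the digit changes. Once fewer than $b$ keys are active, finish by Merge Sort in time $O(b\log b)=O(n)$.

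A round with $a\ge b$ active keys takes time $O(a)$. A key that is active in round $j+1$ shares $j\log b$ bits with another key. The total time is therefore $O(n+p(X)/\log b)$.

\medskip\noindent
\emph{Statement 2.} Divide each key into blocks of $\ell=h\lfloor\log n\rfloor$ bits. A block can be read with $h$ probes. We describe a routine for a set $Y$ of keys that agree on all blocks before the current one.

The routine maintains a sorted list of known block values, called \emph{splitters}, which is initially empty. The current block of a key either equals a splitter or lies in a \emph{gap} between or beyond the splitters. There are at most $2n+1\le n^2$ possibilities, so two one-key probes locate the key. Insert the keys one at a time. When a gap holds $2h$ keys, find their median by comparisons, read its block, make that value a splitter, and locate the $2h$ keys again. This costs $O(h)$ probes and leaves at most $h$ keys in each new gap. Every split is thus preceded by at least $h$ insertions into the gap being split, and the routine makes $O(|Y|)$ probes.

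Run the routine on all keys with the first block. Recurse, with the next block, on every set of at least $2h$ keys whose block equals the same splitter. A key that takes part in $j+1$ calls shares $j\ell$ bits with another key, so all calls together cost $O(n+p(X)/\ell)$ probes. The result is an ordered partition into sets of fewer than $2h$ keys. Merge Sort finishes with at most $n\log(2h)$ comparisons.

\medskip\noindent
\emph{Statement 3.} Run the insertion routine once, with the median keys themselves as splitters. The keys of a split gap are redistributed by comparisons. When a splitter is created, test whether its $\lcp$ with each neighboring splitter is less than $n^h$. If a test fails, sort the whole input by Merge Sort. Otherwise, read each of these at most two lengths in base $n$ with $h$ two-key probes. A split still costs $O(h)$ probes. The lengths determine the shape of the compacted trie of the splitters and the depths of its branching nodes.

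It remains to locate a new key $x$ among the splitters with two probes. Descend the trie, following bit $j+1$ of $x$ at a branching node of depth $j$. The index of the splitter $y$ that is reached depends only on $x$, so one probe returns it.

Let $j=\lcp(x,y)$, and let $I$ be the set of splitters that agree with $y$ on the first $j+1$ bits. The path to $y$ has no branching node of depth $j$, since the descent would have left the path there. Every splitter outside $I$ therefore differs from $y$ within the first $j$ bits, and compares with $x$ as it does with $y$. Every splitter in $I$ compares with $x$ as $y$ does. So the gap of $x$ is determined by $j$, the order of $x$ and $y$, and the known trie. It is a function of $x$ and $y$ with at most $n$ values, and a second probe returns it.

The routine makes $O(n)$ probes, and sorting the gaps takes at most $n\log(2h)$ comparisons.
\end{proof}
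\end{document}
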